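# Balanced Policy Evaluation Under Minimal Smoothness: Exact Rates and Propensity-Free Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the accuracy of kernel-balanced policy evaluation when the mean outcome lies outside the kernel's function space. Let the propensity, the mean outcome and the covariate density have Hölder smoothness $\alpha,\beta,\gamma$ on the $d$-dimensional torus. For a Matérn kernel with effective bandwidth $h$, the worst-case error of Kallus's balanced estimator is of exact order
$$n^{-1/2}+h^{\alpha+\beta}+h^{\beta+\gamma}/(nh^d).$$
Over the range $nh^d\ge\log^3n$, it can therefore be tuned to be efficient if and only if $\alpha+\beta>d/2$ and $\alpha+2\beta+\gamma>d$. When the density is as smooth as the propensity, the second condition is redundant. A single quadratic program, with no sample splitting or bias correction, then reaches the minimal smoothness threshold for which higher-order influence functions were developed. It follows that an ordinary Gaussian process prior, which ignores the propensity, satisfies a Bernstein–von Mises theorem down to the same threshold, and we identify exactly which Matérn priors do. We also prove a product bound for every bounded kernel and covariate distribution, and an oracle regret bound for the balanced policy learner.

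## 1 Introduction

Balancing weights are now a standard way to evaluate personalized policies from observational data. Kallus [9] chooses them by minimizing a worst-case mean square error over a reproducing kernel Hilbert space (RKHS). The same criterion is a Bayes risk under a Gaussian process prior. No propensity is estimated.

In his experiments this beats doubly robust estimation even though the outcome function is not in the RKHS. For that case his theory gives consistency without a rate. This leaves open whether a method built only on an outcome model gives up the protection that a propensity model provides.

In this paper we show that balancing exploits a smooth propensity automatically, and we find exactly how well. Proofs are in the appendix.

### 1.1 Setting, Notation, and Problem Description

We observe iid triples $(X_i,T_i,Y_i)$, $i\le n$, with $T_i\in[m]$, $m\geq2$, and $Y_i=Y_i(T_i)$. Smaller outcomes are better. Let $\varphi_t(x)=\mathbb P(T=t\mid X=x)$, $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ and $\epsilon_i=Y_i-\mu_{T_i}(X_i)$. We fix $M\ge4m$ and assume the following throughout.

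**Assumption 1.** For every $t$, $Y(t)$ is independent of $T$ given $X$, $\varphi_t\ge1/M$, and $|\mu_t|\le M$. Also $\operatorname{Var}(Y\mid X,T)\le M$.

A policy $\pi$ assigns treatment $t$ with probability $\pi_t(x)$. Its sample and population values are
$$\operatorname{SAPE}(\pi)=\frac1n\sum_{i,t}\pi_t(X_i)\mu_t(X_i),\qquad \operatorname{PAPE}(\pi)=\mathbb E[\operatorname{SAPE}(\pi)].$$
Put $w_t=\pi_t/\varphi_t$. Our benchmark is the doubly robust estimator with the *true* nuisance functions,
$$\hat\tau^{\rm or}(\pi)=\operatorname{SAPE}(\pi)+\frac1n\sum_iw_{T_i}(X_i)\epsilon_i .$$
Its variance is $V(\pi)/n$, where $V(\pi)$ is the semiparametric efficiency bound. We call an estimator *efficient* if it differs from $\hat\tau^{\rm or}(\pi)$ by $o_p(n^{-1/2})$.

Let $\mathcal K$ be a bounded measurable kernel with separable RKHS $\mathcal H$, and write $\mathcal K_i=\mathcal K(X_i,\cdot)$. The objective of [9], with variance penalty $\lambda I$, is
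$$\mathfrak E^2(W,\pi)=\sum_t\Big\|\frac1n\sum_i\big(W_i\mathbb I[T_i=t]-\pi_t(X_i)\big)\mathcal K_i\Big\|_{\mathcal H}^2+\frac{\lambda}{n^2}\|W\|_2^2 .$$
Let $W^*(\pi)$ minimize it over $\{W\ge0:\sum_iW_i=n\}$, as in [9], and let $W^\circ(\pi)$ minimize it over $\mathbb R^n$. The estimate is $\hat\tau_W=\frac1n\sum_iW_iY_i$. For $W^\circ$ this is the plug-in estimate from kernel ridge regression in each arm. For any weights,
$$\hat\tau_W-\hat\tau^{\rm or}(\pi)=B(W,\pi;\mu)+\frac1n\sum_i\big(W_i-w_{T_i}(X_i)\big)\epsilon_i,\tag{1}$$
where $B(W,\pi;\mu)=\frac1n\sum_iW_i\mu_{T_i}(X_i)-\operatorname{SAPE}(\pi)$ is the conditional bias.

We write $C^r$ for the Hölder class of order $r$. By convention, $C^0$ consists of the bounded measurable functions.

### 1.2 Existing Approaches and Related Work

Root-$n$ and efficiency results for kernel balancing [7, 9, 13] place the outcome function in the RKHS. In Hölder terms this means $\beta>d/2$. Cross-fitted doubly robust evaluation and learning [1, 5] instead assume a product of estimation errors is $o(n^{-1/2})$. With rate-optimal nuisance estimates this means $\sqrt{\alpha\beta}>d/2$.

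Robins et al. [17] showed that no estimator is uniformly root-$n$ consistent when $\alpha+\beta<d/2$, even if the covariate density is $\alpha$-smooth. Efficiency for $\alpha+\beta>d/2$ is attained by U-statistics of growing order [11, 16]. Those of Liu et al. [11] need no density smoothness, and that paper notes that the simpler estimators then available all needed stronger assumptions.

For least-squares plug-in estimators, the population bias is known to be a product of approximation errors; see [6, 14] and their references. The obstacle is a second bias, caused by using an observation both to fit and to evaluate. Lei and Ding [10] express it through leverage scores in randomized experiments. Newey and Robins [14] address it by cross-fitting. The remainder bound for their cross-fit spline plug-in corresponds to $\alpha+2\beta>d$.

A Bayesian with independent priors on $\mu$ and $\varphi$ never uses the propensity, which can be disastrous when nothing is smooth [18]. The Bernstein–von Mises theorems of Ray and van der Vaart [15] for such Gaussian process priors, stated for binary outcomes, assume $\beta>d/2$. Breunig, Liu and Yu [4] reach the product-rate condition by modifying both prior and posterior with an estimated propensity.

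### 1.3 A Sharp Analysis of Balance

**Gaps in existing analyses.** There are three.

1. Bounding the bias by imbalance times $\|\mu\|_{\mathcal H}$ says nothing when that norm is infinite.
2. Bounding the own-observation effect by its size makes it appear too large at minimal smoothness.
3. Upper bounds alone do not say when the method actually fails.

**The argument.** Let $b(x)$ be the mean effect of a unit at $x$ on its own weight. We show that the mean bias is exactly an inner product of $w-b$ with $\mu$, and that this inner product nearly ignores low frequencies. Only the *rough part* of $b$ matters.

For a stationary kernel, we then prove that $b$ is as smooth as the design. It is a geometrically convergent sum of translation-equivariant polynomials in the design density, and a polynomial can raise frequencies only by a factor of its degree. This covers every order of the finite-sample bias at once. Differentiating the same expansion gives a matching lower bound.

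## 2 Balanced Evaluation

### 2.1 A Product Bound for Every Kernel

Define the approximation error
$$a_t(f)^2=\inf_{u\in\mathcal H}\Big\{\mathbb E\big[\varphi_t(X)(f(X)-u(X))^2\big]+\frac\lambda n\|u\|_{\mathcal H}^2\Big\}.$$
Let $\mathbf K_{ij}=\mathbb I[T_i=T_j]\mathcal K(X_i,X_j)$ and $H=\mathbf K(\mathbf K+\lambda I)^{-1}$. Let $\ell_n=(\mathbb EH_{11}^2)^{1/2}$ be the root mean square leverage.

**Theorem 1.** *Fix $\lambda>0$, a kernel with $\mathcal K(x,x)\le1$, any policy, and any distribution satisfying Assumption 1. With $C$ depending only on $M$ and $\lambda$,*
$$\mathbb E|B(W^\circ,\pi;\mu)|\le C\sum_t\big(a_t(w_t)+\ell_n+n^{-1/2}\big)\,a_t(\mu_t).$$
*If $a_t(w_t)\to0$ for all $t$, then $\hat\tau_{W^\circ}-\hat\tau^{\rm or}(\pi)=B(W^\circ,\pi;\mu)+o_p(n^{-1/2})$.*

The last condition holds whenever $\mathcal H$ is dense in $L^2$.

**Corollary 2.** *Let $X$ have any distribution on $[0,1]^d$. Let $\mathcal K$ be a Matérn kernel with RKHS $H^s(\mathbb R^d)$, $s>d/2$, and fix $\lambda$. Suppose $w_t\in C^\alpha$ and $\mu_t\in C^\beta$ for all $t$, with $\alpha,\beta>0$. Then $\hat\tau_{W^\circ}$ is efficient if $d-\beta<s<\alpha+\beta$.*

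Such an $s$ exists when $\alpha+2\beta>d$. This is already strictly weaker than the product-rate condition, which implies $\alpha+2\beta>\sqrt2\,d$.

### 2.2 The Exact Rate

Now let the covariates lie on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. We use the periodic Matérn kernel of order $s>d/2$,
$$\mathcal K(x,y)=\sum_{j\in\mathbb Z^d}\langle j\rangle^{-2s}\phi_j(x-y),$$
where $\langle j\rangle=(1+|j|^2)^{1/2}$ and $\phi_j$ is the $j$th Fourier mode. The penalty $\lambda$ may depend on $n$. Define the effective bandwidth $h=(\lambda/n)^{1/(2s)}$.

**Assumption 2.** $h\to0$ and $nh^d\ge\log^3n$.

Fix $0<\alpha,\beta<s$ and $\gamma\ge0$. Let $\mathcal P$ contain the distributions satisfying Assumption 1 for which $X$ has a density $p\in[1/M,M]$ and
$$\|\varphi_t\|_{C^\alpha}\le M,\qquad\|\mu_t\|_{C^\beta}\le M,\qquad\|p\|_{C^\gamma}\le M .$$

Let $\Pi_s$ contain the policies such that each $\pi_t$ has $\|\pi_t\|_{C^s}\le M$ and is either identically zero or at least $1/M$. This includes the policy $\pi^{(t)}$ that always assigns $t$, so average treatment effects are covered. For suitable $M$ it also includes logit policies with smooth features and bounded coefficients.

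Write $\bar B_n(\pi)=\mathbb E[B(W^\circ(\pi),\pi;\mu)]$ and
$$r_n=h^{\alpha+\beta}+\frac{h^{\beta+\gamma}}{nh^d}.$$

**Theorem 3.** *Under Assumption 2, there are $c,C>0$ such that the following hold for large $n$.*

*(a) For both $W=W^*$ and $W=W^\circ$,*
$$\sup_{\mathcal P}\Big(\mathbb E\sup_{\pi\in\Pi_s}\big|\hat\tau_{W(\pi)}-\hat\tau^{\rm or}(\pi)-\bar B_n(\pi)\big|^2\Big)^{1/2}=o(n^{-1/2}+r_n).$$

*(b) $\sup_{\mathcal P}\sup_{\pi\in\Pi_s}|\bar B_n(\pi)|\le C(r_n+1/n)$.*

*(c) $\sup_{\mathcal P}|\bar B_n(\pi^{(1)})|\ge c\,r_n-C/n$.*

*Hence the worst-case root mean square error of either estimator for $\operatorname{PAPE}(\pi)$ is of exact order $n^{-1/2}+r_n$.*

The lower bound for the second term of $r_n$ uses a constant propensity. That bias is thus present even in a randomized trial.

**Corollary 4.** *Under Assumption 2, either estimator is efficient uniformly over $\mathcal P$ and $\Pi_s$ if and only if $r_n=o(n^{-1/2})$. In particular:*

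*(a) Some choice of $\lambda$ achieves this if and only if $\alpha+\beta>d/2$ and $\alpha+2\beta+\gamma>d$.*

*(b) A fixed $\lambda$ achieves it if and only if $d-\beta-\gamma<s<\alpha+\beta$.*

*(c) The choice $nh^d=\log^3n$ achieves it whenever $\beta+\min(\alpha,\gamma)>d/2$.*

For $\gamma\ge\alpha$, part (c) gives efficiency throughout $\alpha+\beta>d/2$, with a bandwidth that does not depend on the smoothness.

**Example 1.** Take $d=10$ and $\alpha=\beta=3$. The product of the optimal nuisance rates is $n^{-3/8}$, so the usual doubly robust guarantee does not apply. If $\gamma=3$, balancing with the periodized exponential kernel ($s=11/2$) and $\lambda=1$ is efficient. If $\gamma=0$, the best worst-case rate over the bandwidths in Assumption 2 is $n^{-6/13}$.

### 2.3 Posterior Inference Without Propensities

Give the outcome functions independent priors $f_t\sim\mathrm{GP}(0,\sigma^2\mathcal K/\lambda)$ and use a $\mathcal N(0,\sigma^2)$ likelihood. For the covariate distribution use the Bayesian bootstrap. A posterior draw of the policy value is then
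$$\tau=\sum_iU_i\sum_t\pi_t(X_i)f_t(X_i),\qquad U\sim\mathrm{Dirichlet}(1,\dots,1).$$
We say the *Bernstein–von Mises property* holds if the bounded Lipschitz distance between the posterior law of $\sqrt n(\tau-\hat\tau^{\rm or}(\pi))$ and $\mathcal N(0,V(\pi))$ tends to zero in probability. Credible intervals are then asymptotically efficient confidence intervals.

**Corollary 5.** *Suppose $\operatorname{Var}(Y\mid X,T)=\sigma^2>0$. The errors need not be Gaussian.*

*(a) The property holds under the conditions of Corollary 2.*

*(b) In the setting of Theorem 3, it holds uniformly over these distributions in $\mathcal P$ and over $\Pi_s$ if and only if $r_n=o(n^{-1/2})$. For a fixed prior, this means*
$$d-\beta-\gamma<s<\alpha+\beta .$$

So when $\gamma\ge\alpha$ and $\alpha+\beta>d/2$, some fixed Matérn prior gives efficient inference while ignoring the propensity entirely.

## 3 Balanced Learning

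Given $\Pi\subseteq\Pi_s$, the unregularized balanced learner of [9] solves the bilevel problem $\hat\pi\in\operatorname{argmin}_{\pi\in\Pi}\hat\tau_{W^*(\pi)}$. A minimizer to within $1/n$ suffices below.

**Corollary 6.** *Under Assumption 2, uniformly over $\mathcal P$,*
$$\mathbb E[\operatorname{PAPE}(\hat\pi)]-\inf_{\pi\in\Pi}\operatorname{PAPE}(\pi)\le2\,\mathbb E\sup_{\pi\in\Pi}|\hat\tau^{\rm or}(\pi)-\operatorname{PAPE}(\pi)|+Cr_n+o(n^{-1/2}).$$
*The first term on the right is $O(n^{-1/2})$. The same bound holds with $W^\circ$ in place of $W^*$.*

Whenever Corollary 4 gives efficiency, the learner thus inherits the regret bound of an oracle that evaluates policies with the true nuisance functions. The version with $W^\circ$ needs one ridge fit per arm, in place of a quadratic program at every gradient step.

## 4 Conclusion

Kernel balancing exploits a smooth propensity without modeling it. With a smooth covariate density it reaches the minimal smoothness threshold, as does the corresponding posterior. With a rough density it can fall short, by an amount we have determined exactly.

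The exact rate is proved for periodic covariates, smooth policies and $nh^d\ge\log^3n$. For domains with a boundary and for discontinuous policies we have only the upper bound of Theorem 1, for unconstrained weights. Exact rates in those cases, and for data-driven $\lambda$, are not settled here.

## References

[1] S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

[2] R. Beals. Characterization of pseudodifferential operators and applications. *Duke Math. J.*, 1977.

[3] M. Birman and M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.

[4] C. Breunig, R. Liu, and Z. Yu. Double robust Bayesian inference on average treatment effects. *Econometrica*, 2025.

[5] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics J.*, 2018.

[6] F. Han and P. Ding. Imputation is all you need. arXiv:2609.38692.

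[7] D. Hirshberg, A. Maleki, and J. Zubizarreta. Minimax linear estimation of the retargeted mean. Preprint, 2019.

[8] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré C*, 1990.

[9] N. Kallus. Balanced policy evaluation and learning. *NeurIPS*, 2018. arXiv:1705.07384.

[10] L. Lei and P. Ding. Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 2021.

[11] L. Liu, R. Mukherjee, W. Newey, and J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[12] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

[13] W. Mou, P. Ding, M. Wainwright, and P. Bartlett. Kernel-based off-policy estimation without overlap. arXiv:2301.06240.

[14] W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

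[15] K. Ray and A. van der Vaart. Semiparametric Bayesian causal inference. *Ann. Statist.*, 2020.

[16] J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[17] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.*, 2009.

[18] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

[19] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

## A Omitted Proofs

### A.1 Common Identities

The unconstrained problem separates over arms. Unless stated otherwise, we fix an arm $t$ and drop its index. Thus $\pi$ is a scalar function, $B$ is this arm's share of the conditional bias of $W^\circ$, and $H$ is this arm's block, padded with zeros.

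Write $D_i=\mathbb I[T_i=t]$, $f_i=f(X_i)$ and $\rho=\lambda/n$. Define
$$R=\Big(\sum_iD_i\mathcal K_i\otimes\mathcal K_i+\lambda\Big)^{-1},\quad g=R\sum_i\pi_i\mathcal K_i,\quad \tilde f=R\sum_iD_if_i\mathcal K_i,\quad e=\tilde\mu-\mu .$$
The first-order conditions give $W_i^\circ=g_i$ when $D_i=1$, and
$$\lambda g=\sum_i(\pi_i-D_ig_i)\mathcal K_i,\qquad nB=\sum_i\pi_ie_i .\tag{2}$$

Let $\hat a(f)^2=\min_u\{\frac1n\sum_iD_i(f_i-u_i)^2+\rho\|u\|_{\mathcal H}^2\}$. The minimizer is $\tilde f$, and $\mathbb E\hat a(f)^2\le a(f)^2$. Moreover, $n\hat a(f)^2$ is the quadratic form of $I-H$ at $(D_if_i)_i$, and $(D_ie_i)_i=-(I-H)(D_i\mu_i)_i$. Hence
$$\sum_iD_ie_i^2\le n\hat a(\mu)^2,\qquad\Big|\sum_iD_iw_ie_i\Big|\le n\,\hat a(w)\hat a(\mu).\tag{3}$$

For a set $S$ of units, let $e^S$ be $e$ recomputed with $D_i=0$ for $i\in S$. Then
$$e=e^S-R\sum_{i\in S}D_ie_i^S\mathcal K_i,\qquad\text{so that}\qquad e_i=(1-H_{ii})e_i^{i}.\tag{4}$$
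This is checked by applying $R^{-1}$ to $e-e^S$. If all units in $S$ are treated, operator monotonicity of the inverse gives
$$H_{SS}\preceq\mathbf K_{SS}(\mathbf K_{SS}+\lambda I)^{-1}.\tag{5}$$

### A.2 Proofs for Section 2.1

**Proof of Theorem 1.** Let $\xi_i=\pi_i-D_iw_i$. Given $X_{1:n}$, these are independent, centered and bounded by $M$. By (2) and (4),
$$nB=\sum_iD_iw_ie_i-\sum_i\xi_iH_{ii}e_i^i+\sum_i\xi_ie_i^i .\tag{6}$$
By (3), the first sum has expected absolute value at most $na(w)a(\mu)$.

The variable $e_i^i$ does not depend on $D_i$, and $H_{ii}\le1/(1+\lambda)$ by (5). Therefore
$$\mathbb E\sum_i(e_i^i)^2\le M\,\mathbb E\sum_iD_i(e_i^i)^2\le C\,\mathbb E\sum_iD_ie_i^2\le Cna(\mu)^2 .\tag{7}$$
By Cauchy–Schwarz, the second sum in (6) contributes at most $Cn\ell_na(\mu)$.

For the third sum, put $d_{ij}=e_i^i-e_i^{\{i,j\}}$ for $i\ne j$. Averaging over $D_i$ or $D_j$ shows that
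$$\mathbb E[\xi_i\xi_je_i^ie_j^j]=\mathbb E[\xi_i\xi_jd_{ij}d_{ji}].$$
The variable $d_{ij}$ does not depend on $D_i$ and vanishes if $D_j=0$. If $D_i=D_j=1$, then (4) gives $d_{ij}=-H_{ij}e_j^{\{i,j\}}/(1-H_{ii})$. Also, (4) and (5) give $|e_j^{\{i,j\}}|\le(1+2/\lambda)(e_i^2+e_j^2)^{1/2}$. Since $\sum_jH_{ij}^2\le1$,
$$\mathbb E\sum_{i\ne j}d_{ij}^2\le C\,\mathbb E\sum_{i,j}H_{ij}^2(D_ie_i^2+D_je_j^2)\le Cna(\mu)^2 .$$
Together with (7), this shows that the third sum has second moment at most $Cna(\mu)^2$. The first claim follows.

For the second claim, by (1) it suffices to show
$$\zeta^2:=\frac1n\sum_iD_i(g_i-w_i)^2+\rho\|g\|_{\mathcal H}^2=o_p(1).\tag{8}$$
Let $\Xi=\sum_i\xi_i\mathcal K_i$. Since $g=\tilde w+R\Xi$, we have $\zeta\le\hat a(w)+n^{-1/2}\|R^{1/2}\Xi\|$.

The operator $\Sigma=\mathbb E[D_1\mathcal K_1\otimes\mathcal K_1]$ has finite trace. Let $\hat\Sigma$ be its sample version, and let $Q$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $\theta>0$. Then
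$$\mathbb E\|R^{1/2}(I-Q)\Xi\|^2\le n\lambda^{-1}M^2\operatorname{tr}((I-Q)\Sigma).$$
Next, $Q\Xi=\Sigma u$ with $\|u\|\le\|\Xi\|/\theta=O_p(\sqrt n)$, and
$$\|R^{1/2}\Sigma\|\le\|R^{1/2}\hat\Sigma\|+\lambda^{-1/2}\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2}).$$
So $\|R^{1/2}Q\Xi\|=O_p(1)$. Letting $n\to\infty$ and then $\theta\to0$ proves (8). ∎

**Proof of Corollary 2.** We may lower $\alpha,\beta$ below $s$ while keeping the hypotheses. Let $f\in C^r$ with $0<r<s$. Extend it with compact support and smoothly truncate its Fourier transform at frequency $1/h$. The result $u$ has $\|f-u\|_\infty\le Ch^r$ and $\|u\|_{\mathcal H}\le Ch^{r-s}$. Thus $a(f)\le Cn^{-r/(2s)}$.

We use the following consequence of [3]: for any $k$ points in the cube, the $j$th eigenvalue of their Gram matrix is at most $Ckj^{-2s/d}$. By (5), any $k$ diagonal entries of $H$ sum to at most $Ck^{d/(2s)}$. The $k$th largest is therefore at most $Ck^{d/(2s)-1}$, and
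$$\ell_n\le C\big(n^{d/(2s)-1}+\sqrt{\log n/n}\big).$$
Every term in the bound of Theorem 1 is now $o(n^{-1/2})$. ∎

### A.3 Lemmas for Theorem 3

Put $\eta=1/(nh^d)$ and note that $\rho=h^{2s}$. Unless marked otherwise, $L^2$ norms are for Lebesgue measure.

Let $\mathcal Q$ be the set of probability densities $q=(q_1,\dots,q_m)$ for $(X,T)$ with $1/(2M^2)\le q_t\le2M$. Distributions in $\mathcal P$ have $M^{-2}\le q_t\le M$, so they lie a fixed distance inside these bounds. Write $P$ and $P_n$ for the law of $X$ and its empirical version. Let $\nu=\varphi P$ and $\hat\nu=\frac1n\sum_iD_i\delta_{X_i}$.

**Approximation.** Comparison with Lebesgue measure gives
$$a(f)^2\asymp\sum_j\min\{1,(h\langle j\rangle)^{2s}\}\,|\hat f(j)|^2 .\tag{9}$$
Suppose $\|f\|_2\le F$, and $f$ is within $FN^{-r}$ in $L^2$ of a trigonometric polynomial of degree $N$ for every $N\ge1$. If $0\le r<s$, summing (9) over dyadic shells gives
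$$a(f)\le CFh^r.\tag{10}$$
By Jackson's theorem, $a(w)\le Ch^\alpha$ and $a(\mu)\le Ch^\beta$. Also $a(1)\le h^s$.

**The equivalent kernel.** Equip $\mathcal H$ with the norm $\|f\|_h^2=\|f\|_2^2+\rho\|f\|_{\mathcal H}^2$. Its reproducing kernel $\kappa_x$ is translation invariant, and
$$\|\kappa_x\|_h^2=\sum_j(1+\rho\langle j\rangle^{2s})^{-1}\le Ch^{-d}.$$
For a finite measure $\omega$, define
$$\langle A_\omega f,u\rangle_h=\int fu\,d\omega+\rho\langle f,u\rangle_{\mathcal H},\qquad G_\omega(x,y)=\langle\kappa_x,A_\omega^{-1}\kappa_y\rangle_h .$$
Thus $A_\omega=J+\int\kappa_x\otimes\kappa_x\,d\omega$, where $J$ commutes with translations.

Write $\hat G=G_{\hat\nu}$. Then $\hat G(x,y)=n\langle\mathcal K(x,\cdot),R\mathcal K(y,\cdot)\rangle_{\mathcal H}$, and
$$g(x)=\int\hat G(x,y)\pi(y)\,dP_n(y),\qquad \int\hat G(x,y)\,d\hat\nu(y)+\rho\int\hat G(x,y)\,dy=1.\tag{11}$$
The second identity is the reproducing property applied to the constant function. Call $\omega$ *regular* if $cI\preceq A_\omega\preceq CI$. Lebesgue measure, $P$ and $\nu$ are regular, uniformly over $\mathcal Q$.

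**The good event.** We use the operator Bernstein inequality [12, 19]. Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le U$ and $\sum_i\mathbb EZ_i^2\preceq\Gamma$. Then, for $u\ge\|\Gamma\|^{1/2}+U$,
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>u\Big)\le C\frac{\operatorname{tr}\Gamma}{\|\Gamma\|}\exp\Big(-\frac{cu^2}{\|\Gamma\|+Uu}\Big).$$

Let $\mathcal E$ be the event that $\|A_{P_n}-A_P\|$ and, in every arm, $\|A_{\hat\nu}-A_\nu\|$ are at most $\delta_n=\log^{-1/4}n$. Taking $U=C\eta$ and $\Gamma=C\eta\int\kappa_x\otimes\kappa_x\,dx$ gives, for large $n$,
$$\sup_{\mathcal Q}\mathbb P(\mathcal E^c)\le\exp(-c\log^{5/2}n).\tag{12}$$
On $\mathcal E$, the measures $P_n$ and $\hat\nu$ are regular and $H_{ii}\le C\eta$. Adding or deleting one observation moves the operators by at most $C\eta=o(\delta_n)$. The conclusions below on $\mathcal E$ therefore also hold after such a change.

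Off $\mathcal E$, we still have $A_\omega\succeq\frac{\rho}{1+\rho}I$, so all weights and noiseless fitted values are bounded by a power of $n$. By (12), their contributions to expectations are smaller than any power of $n$, and we omit them.

**Lemma 1.** *If $\omega$ and $\omega'$ are regular, then for every $x$,*
$$\int|G_\omega(x,y)|\,(1+|x-y|/h)^{1/4}\,d\omega'(y)\le C .$$

*Proof.* We use the classical commutator method for localizing an inverse; compare [2, 8]. Translate so that $x=0$.

Regard $\mathsf A:f\mapsto f\omega+\rho\sum_j\langle j\rangle^{2s}\hat f(j)\phi_j$ as a map from $(\mathcal H,\|\cdot\|_h)$ to its dual. By regularity, it and its inverse have bounded norm. Also $G_\omega(0,\cdot)=\mathsf A^{-1}\delta_0$.

Fix a coordinate vector $\mathbf e$. Let $\chi$ be multiplication by $(\phi_{\mathbf e}-1)/h$, and write $\operatorname{ad}\mathsf T=\chi\mathsf T-\mathsf T\chi$. Multiplication by $\omega$ commutes with $\chi$. So $\operatorname{ad}^k\mathsf A$ sends $\phi_j$ to $\phi_{j+k\mathbf e}$ times $(-h)^{-k}$ times a $k$th difference of $\rho\langle j\rangle^{2s}$. For $1\le k\le d<2s$, this factor is at most
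$$C(h\langle j\rangle)^{2s-k}\le C(1+\rho\langle j\rangle^{2s}).$$
Hence $\|\operatorname{ad}^k\mathsf A\|\le C$. The identity $\operatorname{ad}(\mathsf A^{-1})=-\mathsf A^{-1}(\operatorname{ad}\mathsf A)\mathsf A^{-1}$ and the Leibniz rule give $\|\operatorname{ad}^d(\mathsf A^{-1})\|\le C$.

Since $\chi\delta_0=0$, we have $\chi^dG_\omega(0,\cdot)=\operatorname{ad}^d(\mathsf A^{-1})\delta_0$. This function and $G_\omega(0,\cdot)$ both have $h$-norm at most $Ch^{-d/2}$. Summing over coordinates,
$$\int(1+|y|/h)^{2d}G_\omega(0,y)^2\,d\omega'(y)\le Ch^{-d}.$$
Testing $A_{\omega'}\preceq CI$ on a bump shows that balls of radius $h$ have $\omega'$-mass at most $Ch^d$. Therefore $\int(1+|y|/h)^{1/2-2d}d\omega'\le Ch^d$. Cauchy–Schwarz finishes the proof. ∎

**Lemma 2.** *On $\mathcal E$, $\|g\|_\infty\le C\|\pi\|_\infty$ for every bounded function $\pi$. If $\pi$ and $\varphi$ range over a fixed Hölder ball of positive order, then $\|g-\pi/\varphi\|_\infty=o(1)$ on $\mathcal E$, uniformly.*

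*Proof.* The first claim follows from (11) and Lemma 1.

For the second, Lemma 1 lets us replace a Hölder factor $f(y)$ by $f(x)$, at cost $o(1)$, in the integral of $\hat G(x,y)$ against a regular measure.

We can also exchange empirical and population measures. Let $\vartheta$ be a smooth cutoff equal to one within distance $uh$ of $x$, with $0\le\vartheta\le1$ and $\|\vartheta\|_h\le C(uh)^{d/2}$. Splitting $\hat G=\hat G\vartheta+\hat G(1-\vartheta)$ gives
$$\Big|\int\hat G(x,\cdot)\,d(P_n-P)\Big|\le C\delta_nu^{d/2}+Cu^{-1/4}.$$
Letting $n\to\infty$ and then $u\to\infty$ shows that the left side is $o(1)$. The same holds for $\hat\nu-\nu$. Writing $\approx$ for equality up to $o(1)$,
$$g(x)\approx\pi(x)\!\int\!\hat G\,dP_n\approx\pi(x)\!\int\!\hat G\,\frac{d\nu}{\varphi}\approx\frac{\pi(x)}{\varphi(x)}\!\int\!\hat G\,d\hat\nu\approx\frac{\pi(x)}{\varphi(x)},$$
where the last step uses (11). ∎

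Let $g'$ and $\hat\nu'$ be computed with observation 1 deleted, keeping $\lambda$ and the factor $1/n$. A treated unit inserted at $x$ has leverage $H(x)=n^{-1}G_{\hat\nu'+\delta_x/n}(x,x)$. Define
$$b(x)=\mathbb E\big[H(x)\big(\pi(x)-g'(x)\big)\big].$$
Let $\mathsf S$ be the integral operator of $\mathcal K$ on $L^2(\nu)$, and put
$$[f,u]=\langle f,\rho(\mathsf S+\rho)^{-1}u\rangle_{L^2(\nu)} .$$
This form is symmetric and nonnegative, with $[f,f]=a(f)^2$. The function $\rho(\mathsf S+\rho)^{-1}f$ is the residual of the population ridge fit to $f$.

**Lemma 3.** *For $\|\pi\|_\infty\le1$, $\ \mathbb EB=-[w-b,\mu]+O(1/n)$.*

*Proof.* Applying $R^{-1}$ verifies that $g=g'+(\pi_1-D_1g'_1)R\mathcal K_1$. Hence
$$\mathbb E[g_1\mid X_1=x,D_1=1]=\mathbb Eg'(x)+b(x).$$
Let $\bar g=\mathbb Eg$. By the same identity, exchangeability and Lemmas 1 and 2, $\|\bar g-\mathbb Eg'\|_\infty\le C/n$. So the conditional mean above equals $\bar g+b_1$, with $\|b_1-b\|_\infty\le C/n$.

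Taking expectations in (2) gives
$$\rho\bar g=\int(w-b_1-\bar g)(x)\,\mathcal K(x,\cdot)\,d\nu(x).$$
This says that $\bar g$ is the population ridge fit to $w-b_1$. Therefore $\mathbb EB=\int(\bar g+b_1-w)\mu\,d\nu=-[w-b_1,\mu]$. ∎

**Lemma 4.** *There are $\theta\in(0,1)$ and $L_n=O(\log n)$ such that, for $q\in\mathcal Q$ and bounded $\pi$,*
$$\Big\|b-\sum_{L=1}^{L_n}u_L(q,\pi)\Big\|_2\le\frac{C\eta}{n}\|\pi\|_\infty,\qquad\|u_L(q,\pi)\|_2\le C\eta\theta^L\|\pi\|_\infty .$$
*Here $u_L$ is linear in $\pi$ and polynomial of degree at most $2L$ in $q$. If $q$ and $\pi$ are trigonometric polynomials of degree $N$, then $u_L(q,\pi)$ is one of degree at most $2LN$.*

*Consequently, for distributions in $\mathcal P$ and policies in $\Pi_s$,*
$$a(b)\le C\eta h^{\min(\alpha,\gamma)}+C/n.$$

*Proof.* On $\mathcal E$, the operators $A_{\hat\nu'}$ and $A_{\hat\nu'+\delta_x/n}$ have spectrum in a fixed interval $[c_0,C_0]$ with $0<c_0<C_0$. We have $g'=A_{\hat\nu'}^{-1}v$, where $v=\frac1n\sum_{i\ge2}\pi_i\kappa_{X_i}$. Regularity of $P_n$ gives $\|v\|_h\le C\|\pi\|_\infty$.

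In $H(x)$ and in $g'$, replace each inverse $A^{-1}$ by
$$C_0^{-1}\sum_{l<L}(I-A/C_0)^l .$$
Call the resulting expectation $b^{[L]}$, so that $b^{[0]}=0$. Let $\theta=1-c_0/C_0$. On $\mathcal E$, the replacement changes $H(x)$ by at most $C\eta\theta^L$. It changes $g'$ by at most $C\theta^L\|\pi\|_\infty$ in $L^2$.

Off $\mathcal E$, the integrands are at most $n^{C(L+1)}\|\pi\|_\infty$. By (12) this is negligible for $L=O(\log n)$. Thus
$$\|b-b^{[L]}\|_2\le C\eta\theta^L\|\pi\|_\infty\qquad\text{for }L\le L_n:=\lceil\log n/\log(1/\theta)\rceil .$$
Setting $u_L=b^{[L]}-b^{[L-1]}$ gives both norm bounds.

Now expand the integrand of $b^{[L]}$ using $A_\omega=J+\int\kappa\otimes\kappa\,d\omega$. Each term involves $k\le2L-1$ distinct observations. It is one factor $\pi(x)$ or $\pi(X_i)$, times a bounded function of their treatments and the differences $X_i-x$. Its expectation is a finite sum of expressions
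$$\int F(y_1,\dots,y_k)\,\pi(x+y_*)\prod_{l\le k}q_{t_l}(x+y_l)\,dy,\qquad y_*\in\{0,y_1\},$$
where $F$ does not depend on $x$, $q$ or $\pi$. This proves the statements about degrees.

For the last claim, let $r=\min(\alpha,\gamma)$. If $r=0$, it follows from $\|b\|_2\le C\eta$. Otherwise, Jackson's theorem gives trigonometric polynomials $q^N,\pi^N$ of degree $N$ within $CN^{-r}$ of $q,\pi$ in supremum norm. They can be chosen to preserve integrals.

The line through $q$ and $q^N$ stays in $\mathcal Q$ up to a fixed supremum distance from $q$. Markov's polynomial inequality states that a polynomial of degree $k$, bounded by one on $[-1,1]$, has derivative at most $k^2$ there. By duality it also holds for $L^2$-valued polynomials. Applying it on this line gives, for $N$ above a constant,
$$\|u_L(q,\pi)-u_L(q^N,\pi^N)\|_2\le CL^2\eta\theta^LN^{-r}.$$
The approximant has degree at most $2LN$. For smaller degrees, approximate by zero. Then (10) gives $a(u_L(q,\pi))\le CL^{2+r}\theta^L\eta h^r$. Sum over $L$. ∎

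### A.4 Proof of Theorem 3

**Part (b).** By Lemma 3, $|\mathbb EB|\le(a(w)+a(b))\,a(\mu)+C/n$. Apply (10) and Lemma 4, use $\eta h^{\min(\alpha,\gamma)}\le h^\alpha+\eta h^\gamma$, and sum over arms.

**Part (a) for $W^\circ$.** By (2) and (4), deleting observation 1 changes $nB$ by exactly $(\pi_1-D_1g_1)e_1^1$. The argument for (7) still applies, since $H_{ii}\le1/2$ on $\mathcal E$. The Efron–Stein inequality and Lemma 2 therefore give
$$\operatorname{Var}(B)\le Ch^{2\beta}\|\pi\|_\infty^2/n .$$

By (1), this arm's contribution to the quantity in (a) is
$$Z(\pi)=B-\mathbb EB+\frac1n\sum_iD_i(g_i-\pi_i/\varphi_i)\epsilon_i,$$
which is linear in the function $\pi$. By Lemma 2, $n\mathbb E|Z(\phi_j)|^2$ is bounded uniformly in $j$ and tends to zero for each $j$, uniformly over $\mathcal P$.

Fix $d/2<s'<s$. A $C^s$ ball is bounded in $H^{s'}$, so
$$\sup_{\|\pi\|_{C^s}\le M}|Z(\pi)|^2\le C\sum_j\langle j\rangle^{-2s'}|Z(\phi_j)|^2 .\tag{13}$$
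By dominated convergence, the right side has expectation $o(1/n)$.

**Part (a) for $W^*$.** We now consider all arms together, on $\mathcal E$. Let $S=\{t:\pi_t\not\equiv0\}$. By Lemma 2, $W_i^\circ\ge1/(2M)$ if $T_i\in S$. Otherwise $W_i^\circ=0$. Pairing (2) with the constant function gives
$$\Delta:=1-\frac1n\sum_iW_i^\circ=\rho\sum_t\int g^{(t)}\in(0,C\rho],$$
where $g^{(t)}$ is the function $g$ of arm $t$.

Let $Q(v)=n^{-2}v^\top(\mathbf K+\lambda I)v$. Then $\mathfrak E^2(W^\circ+v,\pi)=\mathfrak E^2(W^\circ,\pi)+Q(v)$. Let $v^S$ minimize $Q$ subject to $\sum_iv_i=n$ and $v_i\ge0$ whenever $T_i\notin S$. The vector of ones is feasible, so $Q(v^S)\le C$.

For $T_i\in S$, the optimality conditions give $((\mathbf K+\lambda I)v^S)_i=nQ(v^S)$. Since $\mathbf K$ is block diagonal, (11) and Lemma 1 give, for these $i$,
$$v_i^S=\rho^{-1}Q(v^S)\big((I-H)\mathbf 1\big)_i=Q(v^S)\int\hat G(X_i,y)\,dy=O(1).$$
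So $W^\circ+\Delta v^S$ is nonnegative for large $n$. It solves a relaxation of the problem defining $W^*$, and hence equals $W^*$.

Splitting $\mu=\tilde\mu+(\mu-\tilde\mu)$ and using Cauchy–Schwarz gives, in each arm,
$$\Big|\frac1n\sum_iD_iv_i^S\mu_i\Big|\le\rho^{-1/2}Q(v^S)^{1/2}\,\hat a(\mu).$$
The conditional variance of $\frac1n\sum_iv_i^S\epsilon_i$ is at most $MQ(v^S)/(n\rho)$. There are at most $2^m$ sets $S$, so
$$\Big(\mathbb E\sup_{\Pi_s}|\hat\tau_{W^*}-\hat\tau_{W^\circ}|^2\Big)^{1/2}\le Ch^s(h^\beta+n^{-1/2})=o(r_n+n^{-1/2}).$$

**Part (c).** Only arm 1 matters, and there $\pi\equiv1$. Split the probability $1-\varphi_1$ equally among the other arms, and set their mean outcomes to zero.

Let $k=(\lceil1/h\rceil,0,\dots,0)$ and $\psi=\operatorname{Re}\phi_k$. By (9), $[\psi,\psi]\asymp1$. Take $\mu=z_0h^\beta\psi$ for a small constant $z_0>0$. We give one design for each term of $r_n$. Both lie in $\mathcal P$ when $z_0$ is small.

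*First design.* Let $p\equiv1$ and $1/\varphi=2+z_0h^\alpha\psi$. Since $p$ is smooth, Lemma 4 gives $a(b)\le C\eta h^\alpha+C/n$. By Lemma 3,
$$|\mathbb EB|\ge z_0^2h^{\alpha+\beta}[\psi,\psi]-Ch^\beta(h^s+\eta h^\alpha)-C/n\ge ch^{\alpha+\beta}-C/n .$$

*Second design.* Let $\varphi\equiv1/2$ and $p_z=1+z\psi$ for $|z|\le1/2$. Write $\nu_z=\frac12p_z\,dx$. Let $b_z=\sum_{L\le L_n}u_L$ at this design, and let $\Lambda_z(x)=n^{-1}G_{\nu_z}(x,x)$.

On $\mathcal E$, we have $g'=2+o(1)$ by Lemma 2, and $H(x)=\Lambda_z(x)+o(\eta)$. Hence
$$\sup_{|z|\le1/2}\|b_z+\Lambda_z\|_2=o(\eta).$$
Both $b_z$ and $\Lambda_z$ have second $z$-derivative of $L^2$ norm at most $C\eta$. For $b_z$, apply Markov's polynomial inequality twice to each $u_L$. For $\Lambda_z$, differentiate the inverse of the affine family $A_{\nu_z}$.

A function of size $o(\eta)$ with second derivative $O(\eta)$ has first derivative $o(\eta)$. Therefore $\partial_zb_z=-\partial_z\Lambda_z+o(\eta)$ in $L^2$ at $z=0$.

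At $z=0$, $G_{\nu_0}$ is a convolution kernel with positive Fourier coefficients $c_j=(\frac12+\rho\langle j\rangle^{2s})^{-1}$. So
$$-\partial_z\Lambda_z(x)\big|_{z=0}=\frac1{2n}\int G_{\nu_0}(x,y)^2\psi(y)\,dy=\frac{\psi(x)}{2n}\sum_jc_jc_{k-j}=:\eta\,\varkappa_n\psi(x).$$
The terms with $|j|\le1/h$ show that $\varkappa_n\ge c>0$.

By Lemma 4, $b_0$ is a constant of size $O(\eta)$. Taylor's theorem now gives
$$\|b_z-b_0-z\eta\varkappa_n\psi\|_2\le|z|\eta\,(C|z|+o(1)).$$
Take $z=z_0h^\gamma$, with $z_0$ small enough. Since $w\equiv2$ and $a(1)\le h^s$, Lemma 3 yields
$$|\mathbb EB|\ge c\,\eta h^{\beta+\gamma}-Ch^{s+\beta}-C/n .$$
As $h^{s+\beta}=o(r_n)$, the two designs together prove (c).

Finally, $\hat\tau^{\rm or}(\pi)+\bar B_n(\pi)$ has mean square error $V(\pi)/n+\bar B_n(\pi)^2$. Always $V(\pi)\le C$, and $V(\pi)\ge1$ when the errors have unit variance. The last assertion of the theorem now follows from (a)–(c). ∎

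### A.5 Proofs of the Remaining Corollaries

**Proof of Corollary 4.** Sufficiency of $r_n=o(n^{-1/2})$ follows from Theorem 3(a) and (b). If instead $r_n\ge cn^{-1/2}$ along a subsequence, parts (a) and (c) give distributions under which $|\hat\tau_W-\hat\tau^{\rm or}|\ge c'r_n$ with probability tending to one.

The condition $r_n=o(n^{-1/2})$ is equivalent to
$$h^{\alpha+\beta}=o(n^{-1/2})\qquad\text{and}\qquad h^{\beta+\gamma-d}=o(n^{1/2}).$$
Since $h\ge n^{-1/d}$, the first requires $\alpha+\beta>d/2$. Multiplying the two requires $\alpha+2\beta+\gamma>d$.

Conversely, if both inequalities hold, take $h=n^{-1/(2u)}$ with $\max(d/2,d-\beta-\gamma)<u<\alpha+\beta$. This proves (a). Parts (b) and (c) follow by substitution. ∎

**Proof of Corollary 5.** It suffices to show that the posterior of $\sqrt n(\tau-\hat\tau_{W^\circ})$ approaches $\mathcal N(0,V(\pi))$ in both settings. The property is then equivalent to efficiency of $\hat\tau_{W^\circ}$, and Corollaries 2 and 4 apply.

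Write $f_\pi=\sum_t\pi_tf_t$ and $\mu_\pi=\sum_t\pi_t\mu_t$. Then $\tau-\hat\tau_{W^\circ}$ equals
$$\Big(\frac1n\sum_if_\pi(X_i)-\hat\tau_{W^\circ}\Big)+\sum_i\Big(U_i-\frac1n\Big)\mu_\pi(X_i)+\sum_i\Big(U_i-\frac1n\Big)(f_\pi-\mu_\pi)(X_i).$$

In each arm, the posterior covariance of $f(X_i)$ and $f(X_j)$ is $\sigma^2\langle\mathcal K_i,R\mathcal K_j\rangle$. So the first term is centered Gaussian. Each arm contributes the following to $n$ times its variance:
$$\frac{\sigma^2}n\sum_i\pi_ig_i=\sigma^2\Big(\frac1n\sum_iD_ig_i^2+\rho\|g\|_{\mathcal H}^2\Big)\ \to_p\ \sigma^2\,\mathbb E[\pi^2/\varphi].$$
The limit follows from (8) in setting (a) and from Lemma 2 in setting (b).

The second term is independent of the first given the data. Represent $U$ by normalized exponential variables. As $\mu_\pi$ is bounded, Lyapunov's central limit theorem shows that $\sqrt n$ times this term approaches $\mathcal N(0,\operatorname{Var}\mu_\pi(X))$. The two limiting variances sum to $V(\pi)$.

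The posterior second moment of the third term has expectation at most the sum over arms of
$$\frac C{n^2}\,\mathbb E\sum_i\big(e_i^2+\langle\mathcal K_i,R\mathcal K_i\rangle\big).$$
The part involving $e_i^2$ is $o(1/n)$ by (4) and (7). In setting (b), $\langle\mathcal K_i,R\mathcal K_i\rangle\le C\eta$ on $\mathcal E$.

In setting (a), this inner product is at most its value with $D_i$ set to zero. That value does not depend on $D_i$ and equals $H_{ii}/(1-H_{ii})$ when $D_i=1$, so its mean is at most $C\ell_n\to0$. The third term is therefore negligible. In setting (b), all these bounds are uniform over $\mathcal P$ and $\Pi_s$. ∎

**Proof of Corollary 6.** The regret is at most $2\sup_\Pi|\hat\tau_{W(\pi)}-\operatorname{PAPE}(\pi)|+1/n$. Theorem 3(a) and (b) give the stated inequality.

The process $\hat\tau^{\rm or}(\pi)-\operatorname{PAPE}(\pi)$ is centered and linear in $\pi$, with variance at most $C\max_t\|\pi_t\|_\infty^2/n$. The argument of (13) bounds its expected supremum by $Cn^{-1/2}$. ∎
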